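# The Critical Diameter of Reflected Replica Exchange Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflected replica exchange Langevin diffusion (r2LD) (Zheng et al., 2024) confines a non-convex sampler to a bounded domain so that it mixes faster. For a general potential with $L$-Lipschitz gradient, however, the known rates deteriorate exponentially in $L\,\mathrm{diam}^2$. We show that a curved boundary removes this exponential up to a critical size, which we determine exactly. If the domain lies in a ball of radius $R$ in $\mathbb R^d$ and has principal curvatures at least $\kappa$, then the spectral gap is at least
$$\kappa\,(d/R-LR-\kappa)-L$$
for every such potential. The bound is asymptotically attained. Beyond the point where it vanishes, there are domains on which every algorithm needs exponentially many queries.

For a ball we treat all radii. Polynomially many queries suffice if and only if $L\,\mathrm{diam}^2\le 2d+O(\sqrt{d\log d})$. Above this threshold we find the exact worst-case exponent of a single reflected chain. We also prove that the worst-case relaxation time of two-chain r2LD is polynomially equivalent to the query complexity of the best algorithm.

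## 1. Introduction

Langevin dynamics and its stochastic gradient version (Welling & Teh, 2011) sample a density proportional to $e^{-U}$ using only gradients, but they leave the wells of a non-convex $U$ slowly. Replica exchange lets the chain trade positions with hotter copies (Chen et al., 2019; Deng et al., 2020). Its spectral gap has been estimated through a decomposition into modes (Woodard et al., 2009; Lee & Shen, 2023), for mixtures (Dong & Tong, 2022), for double wells at low temperature (Son, 2026), and through the partition function (Rudzis, 2026). These estimates use information on the landscape beyond its smoothness.

Zheng et al. (2024) proposed to reflect the replicas at the boundary of a domain $\Omega$. They assume only that $U$ is smooth and that the second fundamental form of $\partial\Omega$ is bounded below. They state a rate of order $\mathrm{diam}(\Omega)^{-2}$, and they leave the value of the gap under general non-convexity as an open problem. For convex domains their stated bound does not depend on $U$. In that form it holds for convex potentials, but not for all smooth ones.

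For convex potentials, constrained Langevin sampling takes polynomial time (Bubeck et al., 2018). For non-convex ones the guarantees are exponential in $L\,\mathrm{diam}(\Omega)^2$ (Lamperski, 2021; see also Ma et al., 2019). The best of them, due to Daeijavad & Asoodeh (2026), has the exponential factor $e^{L\,\mathrm{diam}(\Omega)^2/8}$, which a one-dimensional example attains.

High dimension can help. For potentials on $\mathbb R^d$ that are strongly convex outside a ball of radius $R$, Chak (2024) gave a polynomial importance sampler when $R\le c\sqrt d$ and an exponential lower bound when $R\ge C\sqrt d$, with $c$ and $C$ far apart. He & Zhang (2025) determined the order of the exponent far inside the hard regime, under a moment constraint.

These results do not say how large the domain may be before reflected Langevin dynamics fails, or whether swaps or another method can do better. We answer these questions.

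(1) We bound the spectral gap of r2LD below in terms of $d$, $L$, $R$ and $\kappa$ alone, and prove a log-Sobolev inequality in the same range. The gap bound is asymptotically exact for one chain, and it vanishes where sampling becomes hard for all algorithms (Theorems 3.2–3.4).

(2) On a ball of any radius, we find the exact exponential order of the worst-case gap of one reflected chain (Theorem 3.5).

(3) On a ball of any radius, we determine the query complexity of sampling up to a constant factor in the exponent, including the width of the critical window. Two-chain r2LD matches it throughout, while one chain does not (Theorem 3.7).

**Remark 1.1.** The main new tools are two explicit vector fields built from $\nabla U$, in Lemma 3.1 and in the proof of Theorem 3.5. Reilly's formula and Hardy-type inequalities have been used for log-concave measures on convex bodies by Kolesnikov & Milman (2014; 2017); see also Bonnefont & Joulin (2023). On a ball, our condition resembles the spectral conditions for quadratic spin systems (Bauerschmidt & Bodineau, 2019; Eldan et al., 2022). Anari et al. (2023) extended those to non-quadratic energies on the hypercube, with a small constant.

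## 2. Methodology

This section defines the dynamics, its spectral gap, and the query model against which we compare it.

### 2.1. Reflected Replica Exchange Langevin Diffusion

Write $\pi_U\propto e^{-U}\mathbf 1_\Omega$. Fix temperatures $1=\tau_1\le\dots\le\tau_P$; another target temperature is absorbed into $U$. Between swaps, the replicas follow
$$d\beta^{(j)}_t=-\nabla U(\beta^{(j)}_t)\,dt+\sqrt{2\tau_j}\,dW^{(j)}_t-\mathbf n(\beta^{(j)}_t)\,d\ell^{(j)}_t ,$$
where $\mathbf n$ is the outer unit normal and $\ell^{(j)}$ is the boundary local time. Replicas $i<j$ exchange positions at rate $r_{ij}S_{ij}$, where $r_{ij}\ge0$ and
$$S_{ij}(x)=1\wedge\exp\big((\tau_i^{-1}-\tau_j^{-1})(U(x_i)-U(x_j))\big).$$
The process is reversible for $\Pi=\bigotimes_j\pi_{U/\tau_j}$. Its law at time $t$ is $\mu_t$.

### 2.2. The Dirichlet Form

Let $x^{ij}$ be $x$ with $x_i$ and $x_j$ exchanged. The Dirichlet form is
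$$\mathcal E_S(f)=\sum_j\tau_j\int|\nabla_{x_j}f|^2d\Pi+\sum_{i<j}\frac{r_{ij}}2\int S_{ij}(x)\,\big(f(x^{ij})-f(x)\big)^2d\Pi .$$
The spectral gap is $\lambda_S(U)=\inf_f\mathcal E_S(f)/\mathrm{Var}_\Pi f$. For a single chain we write $\lambda(U)$.

### 2.3. The Query Model

Let $\mathcal U_L$ be the class of potentials that are $C^2$ near $\Omega$ and satisfy $\|\nabla^2U\|_{\rm op}\le L$ on $\Omega$. An algorithm knows $\Omega$ and $L$, and may be randomized and adaptive. A query at a point of $\Omega$ returns $U$ and its derivatives there. The *query complexity* $Q$ is the least number of queries with which some algorithm outputs a sample within total variation distance $1/4$ of $\pi_U$, for every $U\in\mathcal U_L$. Our upper bounds use only $U$ and $\nabla U$.

## 3. Theoretical Analysis

We first treat small domains, then large balls, and finally compare r2LD with all other algorithms. The proofs are in the appendices. Throughout, $d\ge3$, $B_R$ is the closed ball of radius $R$ about the origin, and $c,C>0$ are universal constants that may change from line to line.

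**Assumption 1.** $\Omega\subset B_R$ is a convex body with smooth boundary, and its second fundamental form satisfies $\mathbb I\succeq\kappa$, where $0<\kappa\le1/R$.

**Assumption 2.** $U\in\mathcal U_L$.

The restriction $\kappa\le1/R$ loses nothing, because by Blaschke's rolling theorem such a body fits in a ball of radius $1/\kappa$. Define
$$\theta=\frac{LR^2}{d}\Big(1+\frac1{\kappa R}\Big),\qquad \Lambda=\kappa\Big(\frac dR-LR-\kappa\Big)-L=\frac{\kappa d}{R}(1-\theta)-\kappa^2 .$$
For $\Omega=B_R$ we take $\kappa=1/R$, so that
$$\theta=\frac{2LR^2}{d}=\frac{L\,\mathrm{diam}(\Omega)^2}{2d},\qquad\Lambda=\frac{d-1}{R^2}-2L .$$

### 3.1. Convergence in $\chi^2$-Divergence

Write $\mathrm{div}_UY=\mathrm{div}\,Y-\nabla U\cdot Y$.

**Lemma 3.1.** *There is a $C^1$ vector field $Y$ on $\Omega$ with $|Y|\le1$ and $\mathrm{div}_UY\ge d/R-LR$.*

By the divergence theorem, every smooth set $A\subset\Omega$ then satisfies
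$$\int_{\partial A}e^{-U}\ge\Big(\frac dR-LR\Big)\int_Ae^{-U}.$$
For $A=\Omega$, this says that no $L$-smooth potential can reduce the mean force exerted by the wall below $d/R-LR$. A curved wall converts that force into contraction, which competes with the negative curvature of $U$.

**Theorem 3.2.** *For every number of replicas $P\ge1$, all temperatures and all swap intensities, $\lambda_S(U)\ge\Lambda$. Hence*
$$\chi^2(\mu_t\|\Pi)\le e^{-2\Lambda t}\chi^2(\mu_0\|\Pi).$$

For example, on a ball with $L=1$ and $R=\sqrt d/2$, the gap is at least $2-4/d$, although $e^{-L\,\mathrm{diam}^2/8}=e^{-d/8}$. The next result shows that neither the rate nor the range $\theta<1$ can be improved.

**Theorem 3.3.** *Fix $\kappa R\in(0,1]$.*

*(i) If $\theta<1$ is fixed and $d\to\infty$, the infimum of $\lambda(U)$ over all $\Omega$ and $U$ satisfying the assumptions is $(1+o(1))\Lambda$.*

*(ii) Let $\theta>1$ and $\delta=\min\{\theta-1,1/2\}$. If $\kappa R\,\delta^2d\ge C$, there is a domain satisfying Assumption 1 on which $Q\ge\exp(c\,\kappa R\,\delta^2d)$.*

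*When $\kappa R=1$, both statements hold with $\Omega=B_R$.*

### 3.2. Convergence in 2-Wasserstein Distance

Let $D(\cdot\|\cdot)$ denote the Kullback–Leibler divergence.

**Theorem 3.4.** *Suppose that $\Lambda>0$ and put $\alpha=\Lambda e^{-1-L/\Lambda}$. For smooth $f>0$,*
$$\mathrm{Ent}_{\pi_U}f\le\frac1{2\alpha}\int\frac{|\nabla f|^2}{f}\,d\pi_U.\tag{1}$$
*Consequently r2LD satisfies*
$$D(\mu_t\|\Pi)\le e^{-2\alpha t}D(\mu_0\|\Pi),\qquad \mathcal W_2(\mu_t,\Pi)\le e^{-\alpha t}\sqrt{2D(\mu_0\|\Pi)/\alpha}.$$

For fixed $\kappa R$ and $\theta<1$, the ratio $\alpha/\Lambda$ stays bounded below as $d\to\infty$.

### 3.3. Convergence Beyond the Critical Diameter

Define
$$\Gamma(\theta)=\frac12\max_{1/2\le s\le1}\{\log s+\theta(1-s)\}=\begin{cases}0,&\theta\le1,\\ \frac12(\theta-1-\log\theta),&1\le\theta\le2,\\ \frac\theta4-\frac12\log2,&\theta\ge2.\end{cases}$$

**Theorem 3.5.** *Let $\Omega=B_R$. For all $\theta$ and all $U\in\mathcal U_L$,*
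$$R^2\lambda(U)\ge d^{-1}e^{-C(1+\theta)}\,e^{-d\,\Gamma(\theta)}.$$
*For each fixed $\theta$ the exponent is exact:*
$$\lim_{d\to\infty}\frac1d\log\inf_{U\in\mathcal U_L}R^2\lambda(U)=-\Gamma(\theta).$$

In this notation, the known exponent $L\,\mathrm{diam}^2/8$ equals $d\theta/4$.

### 3.4. Discretization Analysis

These inequalities lead to a discrete algorithm without bias, through the proximal sampler (Lee et al., 2021; Chen et al., 2022).

**Proposition 3.6.** *Suppose that $LR^2\le d$ and $\lambda(U)\ge\lambda>0$. A sample within total variation distance $\varepsilon\in(0,1/2)$ of $\pi_U$ can be produced with an expected number of queries at most*
$$C\Big(1+\frac{d^2}{R^2\lambda}\Big)\Big(d+\log\frac1\varepsilon\Big).$$
*For fixed $\kappa R$ and $\theta<1$, and large $d$, $O(d\log(d/\varepsilon))$ expected queries suffice.*

### 3.5. Optimality of Replica Exchange

Let $\Omega=B_R$. Consider two chains with $\tau_2=2\max\{1,\theta\}$ and $r_{12}=R^{-2}$, and let
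$$T=\sup_{U\in\mathcal U_L}\frac1{R^2\lambda_S(U)}$$
be their worst-case relaxation time. Put $\Psi(\theta)=(\theta-1)_+^2$ for $\theta\le2$, and $\Psi(\theta)=\log_2\theta$ for $\theta\ge2$.

**Theorem 3.7.** *Let $\Omega=B_R$ and $d\ge32$, with $L$ and $R$ arbitrary.*

*(i) Both $Q$ and $T$ are at most $d^Ce^{Cd\,\Psi(\theta)}$.*

*(ii) If $d\,\Psi(\theta)\ge C\log d$, both $Q$ and $T$ are at least $e^{cd\,\Psi(\theta)}$. Moreover, a single $U\in\mathcal U_L$ satisfies*
$$R^2\lambda_S(U)\le e^{-cd\,\Psi(\theta)}\sum_j\tau_j$$
*for every choice of temperatures and swap intensities.*

*(iii) As $d,\theta\to\infty$, both $\log Q$ and $\log T$ equal $(1+o(1))\frac d2\log\theta$.*

Thus $\max\{Q,d\}$ and $\max\{T,d\}$ are bounded by fixed powers of each other. They are polynomial in $d$ exactly when
$$L\,\mathrm{diam}(\Omega)^2\le2d+O\big(\sqrt{d\log d}\big).$$

**Remark 3.8.** Theorems 3.5 and 3.7 quantify the worst-case acceleration due to swapping. Swaps do not move the threshold. Far above it, one hot chain reduces the exponent from about $d\theta/4$ to about $\frac d2\log\theta$, and no algorithm does better.

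## 4. Conclusion and Discussion

Reflection at a curved boundary makes every smooth non-convex potential easy to sample, provided the domain is below an explicit critical size. On a ball, that size is the limit of polynomial sampling for all algorithms, and beyond it two-chain r2LD is optimal up to a constant factor in the exponent.

These are worst-case statements, so swaps may help much more on a particular landscape. The target is the constrained law $\pi_U$, which changes with $\Omega$. The results for r2LD concern continuous time and exact energies. We have not treated minibatch noise or domains with flat faces, and the exact constant in the query exponent at fixed $\theta>1$ remains open.

## References

- Anari, N., Jain, V., Koehler, F., Pham, H. T., and Vuong, T.-D. Universality of spectral independence with applications to fast mixing in spin glasses. arXiv:2307.10466, 2023.
- Bakry, D., Gentil, I., and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
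- Bauerschmidt, R. and Bodineau, T. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.
- Bobkov, S. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, 1999.
- Bonnefont, M. and Joulin, A. A note on the spectral gap for log-concave probability measures on convex bodies. Preprint, 2023.
- Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., and Simonovits, M. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.
- Bubeck, S., Eldan, R., and Lehec, J. Sampling from a log-concave distribution with projected Langevin Monte Carlo. *Discrete Comput. Geom.*, 2018.
- Chak, M. On theoretical guarantees and a blessing of dimensionality for nonconvex sampling. arXiv:2411.07776, 2024.
- Chen, Y., Chen, J., Dong, J., Peng, J., and Wang, Z. Accelerating nonconvex learning via replica exchange Langevin diffusion. *ICLR*, 2019.
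- Chen, Y., Chewi, S., Salim, A., and Wibisono, A. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.
- Chen, Y. and Eldan, R. Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*, 2022.
- Daeijavad, A. and Asoodeh, S. Exponentially sharp mixing bounds for non-convex projected Langevin Monte Carlo. arXiv:2612.19641, 2026.
- Deng, W., Feng, Q., Gao, L., Liang, F., and Lin, G. Non-convex learning via replica exchange stochastic gradient MCMC. *ICML*, 2020.
- Dong, J. and Tong, X. T. Spectral gap of replica exchange Langevin diffusion on mixture distributions. *Stochastic Process. Appl.*, 2022.
- Eldan, R., Koehler, F., and Zeitouni, O. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields*, 2022.
- Ge, R., Lee, H., and Risteski, A. Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. *NeurIPS*, 2018.
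- He, Y. and Zhang, C. On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200, 2025.
- Kolesnikov, A. and Milman, E. Remarks on the KLS conjecture and Hardy-type inequalities. *Geometric Aspects of Functional Analysis*, 2014.
- Kolesnikov, A. and Milman, E. Brascamp–Lieb-type inequalities on weighted Riemannian manifolds with boundary. *J. Geom. Anal.*, 2017.
- Lamperski, A. Projected stochastic gradient Langevin algorithms for constrained sampling and non-convex learning. *COLT*, 2021.
- Lee, H. and Shen, Z. Improved bound for mixing time of parallel tempering. arXiv:2304.01303, 2023.
- Lee, Y. T., Shen, R., and Tian, K. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
- Liu, J. S. Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Stat. Comput.*, 1996.
- Ma, Y.-A., Chen, Y., Jin, C., Flammarion, N., and Jordan, M. I. Sampling can be faster than optimization. *PNAS*, 2019.
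- Rudzis, P. Spectral gap bounds for parallel tempering derived from the partition function. arXiv:2612.04551, 2026.
- Son, S. Rapid convergence of tempering chains to multimodal Gibbs measures. arXiv:2604.04823, 2026.
- Welling, M. and Teh, Y. W. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*, 2011.
- Woodard, D., Schmidler, S., and Huber, M. Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions. *Ann. Appl. Probab.*, 2009.
- Zheng, H., Du, H., Feng, Q., Deng, W., and Lin, G. Constrained exploration via reflected replica exchange stochastic gradient Langevin dynamics. *ICML*, 2024. arXiv:2405.07839.

# Supplementary Materials

Rescaling space by $1/R$ multiplies $L$ and all rates by $R^2$, and multiplies $\kappa$ by $R$. We therefore take $R=1$ in all proofs. Then $\kappa\le1$ and $(1+\kappa)L=\kappa\theta d$. On the unit ball, $L=\theta d/2$.

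## A. Continuous Convergence Analysis

**Proof of Lemma 3.1.** If $L\ge d$, take $Y=0$. Otherwise put
$$v=\frac{\nabla U}{d+1},\quad H=\frac{\nabla^2U}{d+1},\quad M=I-xx^\top,\quad s=x\cdot v,\quad q=v^\top Mv=|v|^2-s^2 .$$
Since $|x|\le1$, we have $0\preceq M\preceq I$. Hence $q\ge0$ and $|Mv|^2\le q$. Define
$$X=x-Mv=(1+s)x-v,\qquad Y=\frac X{\sqrt{1+q}} .$$
Then $|X|^2\le(1+s)^2-2s(1+s)+|v|^2=1+q$, so $|Y|\le1$.

From $\nabla s=v+Hx$ we get $\mathrm{div}\,X=d+(d+1)s-\mathrm{tr}(MH)$. Also $\nabla U\cdot X=(d+1)(s-q)$. The terms in $s$ cancel, leaving
$$\mathrm{div}_UX=d-\mathrm{tr}(MH)+(d+1)q\ge d-\frac{dL}{d+1}+(d+1)q .$$
Next, $\nabla q=2HMv-2sv$, so
$$\tfrac12X\cdot\nabla q=X^\top HMv-s(s-q)\le\frac L{d+1}\sqrt{q(1+q)}+\frac{q^2}4\le(1+q)\Big(\frac L{d+1}+\frac q4\Big).$$
Combining the two bounds,
$$\sqrt{1+q}\;\mathrm{div}_UY=\mathrm{div}_UX-\frac{X\cdot\nabla q}{2(1+q)}\ge d-L+\Big(d+\frac34\Big)q\ge(d-L)(1+q).$$
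Therefore $\mathrm{div}_UY\ge d-L$. ∎

**Lemma A.1.** *Suppose that $\nabla^2U\succeq aI$ on $\Omega$, and that a $C^1$ field $Y$ satisfies $|Y|\le1$ and $\mathrm{div}_UY\ge p$. Then $\lambda(U)\ge a+\kappa(p-\kappa)$.*

*Proof.* By approximation in $C^2$ we may assume that $U$ is smooth. All integrals below carry the weight $e^{-U}$. For smooth $g$, expand $0\le\int_\Omega|\nabla g+\kappa gY|^2$ and integrate the cross term by parts:
$$0\le\int_\Omega|\nabla g|^2+\kappa\int_{\partial\Omega}g^2\,Y\cdot\mathbf n-\int_\Omega g^2\big(\kappa\,\mathrm{div}_UY-\kappa^2|Y|^2\big).$$
Thus
$$\int_\Omega|\nabla g|^2+\kappa\int_{\partial\Omega}g^2\ge\kappa(p-\kappa)\int_\Omega g^2.\tag{2}$$

Let $\mathcal L=\Delta-\nabla U\cdot\nabla$. The weighted Reilly formula (Kolesnikov & Milman, 2017) states that every smooth $f$ with $\nabla f\cdot\mathbf n=0$ satisfies
$$\int_\Omega(\mathcal Lf)^2=\int_\Omega\Big(\|\nabla^2f\|_{\rm HS}^2+\nabla f^\top\nabla^2U\,\nabla f\Big)+\int_{\partial\Omega}\mathbb I(\nabla f,\nabla f).$$
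Take $f$ to be a Neumann eigenfunction of $-\mathcal L$ with eigenvalue $\lambda(U)$. The left side equals $\lambda(U)\int_\Omega|\nabla f|^2$. By $\mathbb I\succeq\kappa$ and (2), applied to each $g=\partial_if$, the right side is at least $(a+\kappa(p-\kappa))\int_\Omega|\nabla f|^2$. ∎

**Proof of Theorem 3.2.** We may assume $\Lambda>0$. Lemmas 3.1 and A.1, with $a=-L$ and $p=d-L$, give $\lambda(U)\ge\Lambda$. The same applies to $U/\tau_j\in\mathcal U_L$. The Poincaré inequality tensorizes and the swap term is nonnegative, so $\lambda_S(U)\ge\min_j\tau_j\lambda(U/\tau_j)\ge\Lambda$. The decay in $\chi^2$ follows from reversibility. ∎

**Proof of Theorem 3.4.** We use the entropy conservation argument of Chen & Eldan (2022). For $t\ge0$ and $h\in\mathbb R^d$, the Hessian of $U_{t,h}=U+t|x|^2/2-h\cdot x$ lies between $(t-L)I$ and $(t+L)I$. Lemmas 3.1 and A.1 give
$$\lambda(U_{t,h})\ge t-L+\kappa(d-L-t-\kappa)=\Lambda+(1-\kappa)t\ge\Lambda .$$
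So every $\pi_{U_{t,h}}$ has covariance at most $I/\Lambda$. The covariance is the Hessian in $h$ of the log-partition function. Hence each such measure $\nu$, with mean $m$, satisfies $\log\int e^{\xi\cdot(x-m)}d\nu\le|\xi|^2/(2\Lambda)$. The variational formula for entropy then yields
$$\frac{\big|\int f(x)(x-m)\,d\nu\big|^2}{\int f\,d\nu}\le\frac2\Lambda\,\mathrm{Ent}_\nu f.\tag{3}$$

Let $X\sim\pi_U$, and let $y_t=tX+W_t$ for an independent Brownian motion $W$. The conditional law of $X$ given $(y_s)_{s\le t}$ is $\nu_t=\pi_{U_{t,y_t}}$; call its mean $m_t$. The filtering equation states that $N_t=\int f\,d\nu_t$ satisfies
$$dN_t=\Big(\int f(x)(x-m_t)\,d\nu_t\Big)\cdot d\widetilde W_t$$
for a Brownian motion $\widetilde W$. Moreover, $\mathbb E\,\mathrm{Ent}_{\nu_t}f=\int f\log f\,d\pi_U-\mathbb E[N_t\log N_t]$. By Itô's formula and (3),
$$\frac d{dt}\mathbb E\,\mathrm{Ent}_{\nu_t}f\ge-\frac1\Lambda\,\mathbb E\,\mathrm{Ent}_{\nu_t}f .$$

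At $t=L+\Lambda$ the measure $\nu_t$ is $\Lambda$-strongly log-concave. The Bakry–Émery criterion gives $\mathrm{Ent}_{\nu_t}f\le(2\Lambda)^{-1}\int|\nabla f|^2/f\,d\nu_t$. Taking expectations and applying Grönwall's inequality proves (1).

Inequality (1) also holds for each $U/\tau_j$, and it tensorizes. Swaps contribute a nonnegative term to the entropy dissipation, so $D(\mu_t\|\Pi)$ decays at rate $2\alpha$. The Otto–Villani inequality $\mathcal W_2^2\le2D/\alpha$ (Bakry et al., 2014) gives the last claim. ∎

Before treating large balls, we dispose of large gradients. On $B_1$, apply Lemma A.1 with the constant field $Y=-\nabla U(0)/|\nabla U(0)|$ and $p=|\nabla U(0)|-L$. This gives $\lambda(U)\ge|\nabla U(0)|-2L-1$. Hence
$$\text{either}\quad\lambda(U)\ge1\quad\text{or}\quad\sup_{B_1}|\nabla U|\le3L+2.\tag{4}$$

**Proof of Theorem 3.5.** By (4) we may assume $|\nabla U|\le3L+2$. Consider the unnormalized measures
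$$d\mu=e^{-U}dx,\qquad d\nu=e^{L(1-|x|^2)/2}d\mu$$
on $B_1$. Then $\mu\le\nu$, and $\nu$ is log-concave. A log-concave measure on $B_1$ has Poincaré constant at most $C$ (Bobkov, 1999). We transfer this inequality to $\mu$ by moving mass outward.

*Step 1: a flow.* Put $N=|x|^2I-xx^\top\succeq0$ and
$$X=x-\frac{N\nabla U}{d-1}.$$
Let $\varphi_t$ be the flow of $X$. Since $x\cdot X=|x|^2$, we have $|\varphi_t(x)|=e^t|x|$. The identities $\sum_i\partial_iN_{ij}=-(d-1)x_j$ and $\mathrm{tr}\,N=(d-1)|x|^2$ give
$$\mathrm{div}_UX=d-\frac{\mathrm{tr}(N\nabla^2U)}{d-1}+\frac{\nabla U^\top N\nabla U}{d-1}\ge d-L|x|^2 .$$
Set $m(r)=r^de^{-Lr^2/2}$. By Liouville's formula, for $t\ge0$ with $e^t|x|\le1$,
$$e^{-U(\varphi_t(x))}\det D\varphi_t(x)\ge\frac{m(e^t|x|)}{m(|x|)}\,e^{-U(x)}.\tag{5}$$
The gradient bound also gives $|X|+\|DX\|\le C(1+\theta)$.

*Step 2: a transport map.* Define
$$\sigma(r)=\min\{\sqrt2\,r,\;r^{1/d}\},\qquad t(r)=\log\frac{\sigma(r)}r,\qquad \mathcal T(x)=\varphi_{t(|x|)}(x).$$
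The second branch of $\sigma$ is used only when $r\ge1/2$. Thus $0\le t\le1$ and $|t'|\le2$. The map $\mathcal T:B_1\to B_1$ is injective, because $|\mathcal T(x)|=\sigma(|x|)$ determines $|x|$. Writing $r=|x|$, we have almost everywhere
$$D\mathcal T=D\varphi_t\Big(I+t'(r)\frac{Xx^\top}r\Big),\qquad\det D\mathcal T=(1+rt'(r))\det D\varphi_t\ge\frac1d\det D\varphi_t .$$
In particular, $\mathcal T$ is $e^{C(1+\theta)}$-Lipschitz.

Let $\bar\sigma(r)=\min\{\sqrt2r,1\}$. Since $\bar\sigma^d/2\le\sigma^d\le\bar\sigma^d$, we have $m(\sigma)\ge m(\bar\sigma)/2$. Direct substitution gives
$$e^{L(1-r^2)/2}\frac{m(r)}{m(\bar\sigma(r))}=s^{d/2}e^{L(1-s)},\qquad s=\max\{r^2,1/2\}.$$
By the definition of $\Gamma$,
$$e^{L(1-r^2)/2}\frac{m(r)}{m(\sigma(r))}\le2e^{d\Gamma(\theta)}.\tag{6}$$
Combining (5), (6) and a change of variables, we obtain for every $F\ge0$
$$\int F\circ\mathcal T\,d\nu\le2d\,e^{d\Gamma(\theta)}\int F\,d\mu.\tag{7}$$

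The function $m$ is log-concave. So for $0\le u\le t(r)$ we have $m(e^ur)\ge\min\{m(r),m(\sigma(r))\}$. Hence (5) and (6) also give, for each $u\ge0$,
$$\int_{\{t(|x|)\ge u\}}F\circ\varphi_u\,d\mu\le2e^{d\Gamma(\theta)}\int F\,d\mu.\tag{8}$$

*Step 3: the Poincaré inequality.* Since $\mu\le\nu$,
$$\inf_{b\in\mathbb R}\int(f-b)^2d\mu\le2\int(f-f\circ\mathcal T)^2d\mu+2\inf_{b\in\mathbb R}\int(f\circ\mathcal T-b)^2d\nu .$$
For the first term, use
$$(f(x)-f(\mathcal Tx))^2\le\|X\|_\infty^2\int_0^{t(|x|)}|\nabla f|^2(\varphi_u(x))\,du$$
and (8). For the second, use the Poincaré inequality for $\nu$, the Lipschitz bound on $\mathcal T$, and (7). The sum is at most $d\,e^{C(1+\theta)}e^{d\Gamma(\theta)}\int|\nabla f|^2d\mu$. This proves the lower bound on $\lambda(U)$.

*Step 4: exactness.* For $\theta\le1$, the potential $U=0$ and a linear test function give $\lambda(U)\le d+2$.

For $\theta>1$, write $x=(y,z)\in\mathbb R\times\mathbb R^{d-1}$ and take $U=\frac L2(|z|^2-y^2)$. By Laplace's method, the marginal density of $y$ is proportional to $e^{d(\Phi(y)+o(1))}$, locally uniformly on $(-1,1)$, where
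$$\Phi(y)=\frac\theta4y^2+\max_{0<u\le1-y^2}\Big(\frac12\log u-\frac\theta4u\Big).$$
At $y_*=\sqrt{1-1/\theta}$ the maximizer is $u=1/\theta$. At $y=0$ it is $u=\min\{1,2/\theta\}$. Substituting gives $\Phi(y_*)-\Phi(0)=\Gamma(\theta)$.

For $0<\epsilon<y_*$, the odd test function $\max\{-1,\min\{1,y/\epsilon\}\}$ yields
$$\limsup_{d\to\infty}\frac1d\log\lambda(U)\le\max_{|y|\le\epsilon}\Phi(y)-\Phi(y_*).$$
Letting $\epsilon\to0$ completes the proof. ∎

**Proof of the upper bounds on $T$ in Theorem 3.7.** By Theorem 3.2, the hot chain has gap
$$\tau_2\lambda(U/\tau_2)\ge\tau_2(d/2-1)\ge1 .$$
Hence $\lambda_S(U)\ge\min\{1,\lambda(U)\}$. For $\theta\le2$, Theorem 3.5 and $\Gamma(\theta)\le(\theta-1)_+^2/4$ give $T\le Cd\,e^{d\Psi(\theta)/4}$.

Now let $\theta\ge2$. By (4) we may assume $|\nabla U|\le4L$. Normalize $\min U=U(x_*)=0$ and put $\epsilon=\theta^{-1/2}$. We construct a set $E\subset B_1$ on which $U$ is small.

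- If $x_*$ is interior, then $\nabla U(x_*)=0$. Let $E$ be the image of $B_1$ under the contraction about $x_*$ with ratio $\epsilon$.
- If $|x_*|=1$, then $\nabla U(x_*)$ is parallel to $x_*$. Contract $B_1$ about $x_*$ by $\epsilon^2$ along $x_*$, and by $\epsilon$ in the orthogonal directions. In the coordinate $a=1-x\cdot x_*$ the ball is $\{|x_\perp|^2\le2a-a^2\}$, so the image $E$ lies in $B_1$.

In both cases $\mathrm{vol}(E)\ge\epsilon^{d+1}\mathrm{vol}(B_1)$, and $U\le8L\epsilon^2+2L\epsilon^2=5d$ on $E$. The densities $\pi_1$ of $\pi_U$ and $\pi_2$ of $\pi_{U/\tau_2}$ therefore satisfy
$$\frac{\pi_1}{\pi_2}\le\frac{\mathrm{vol}(B_1)}{\int_{B_1}e^{-U}}\le K:=\theta^{(d+1)/2}e^{5d}.$$

We conclude as for the independence sampler (Liu, 1996). The swap term of $\mathcal E_S(f)$ equals $\frac12\iint(f(x,y)-f(y,x))^2\omega(x,y)$, where
$$\omega(x,y)=\min\{\pi_1(x)\pi_2(y),\pi_1(y)\pi_2(x)\}\ge\pi_1(x)\pi_1(y)/K .$$
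Let $g(x)=\int f(x,y)\pi_2(y)\,dy$ and $V=\int(f-g)^2d\Pi$. Since the hot chain has gap at least $1$, $V$ is at most the diffusion term of $\mathcal E_S(f)$. Splitting $g(x)-g(y)$ through $f(x,y)$ and $f(y,x)$ gives
$$\mathrm{Var}_{\pi_1}g\le\frac K2\iint(g(x)-g(y))^2\omega\le3KV+\frac{3K}2\iint(f(x,y)-f(y,x))^2\omega .$$
Thus $\mathrm{Var}_\Pi f=V+\mathrm{Var}_{\pi_1}g\le(1+3K)\mathcal E_S(f)$, and $T\le(C\theta)^{(d+1)/2}$. ∎

## B. Discretization Analysis

**Proof of Proposition 3.6.** We adapt the arguments of Lee et al. (2021) and Chen et al. (2022) to the constraint. Put $h=1/(2d^2)$. From $x\in\Omega$, one step draws $y\sim\mathcal N(x,hI)$, and then draws the next point $u$ from the density proportional to
$$e^{-U(u)-|u-y|^2/(2h)}\mathbf 1_\Omega(u).\tag{9}$$

*Number of steps.* Let $X\sim\pi_U$ and $Y=X+\sqrt hZ$, with $Z$ an independent standard Gaussian vector. For a function $g$, put $f(x)=\mathbb Eg(x+\sqrt hZ)$. Then $\nabla f(x)=h^{-1/2}\mathbb E[g(x+\sqrt hZ)Z]$, so $h|\nabla f(x)|^2\le\mathrm{Var}(g(Y)\mid X=x)$. The Poincaré inequality gives
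$$\lambda h\,\mathrm{Var}f(X)\le\mathrm{Var}\,g(Y)-\mathrm{Var}f(X).$$
If $g$ is the density of the current law of $y$ relative to the law of $Y$, then $f$ is the density of the next point relative to $\pi_U$. Drawing $y$ does not increase divergences. Each step therefore divides the $\chi^2$-divergence by at least $1+\lambda h$.

Similarly, (3) for the standard Gaussian gives $h|\nabla f|^2/f\le2\,\mathrm{Ent}(g(Y)\mid X=x)$. Under (1), each step thus divides the Kullback–Leibler divergence by at least $1+\alpha h$.

Start from the density proportional to $e^{-\nabla U(x_0)\cdot x}\mathbf 1_\Omega$, for any $x_0\in\Omega$. Its ratio to $\pi_U$ is at most $e^{4L}\le e^{4d}$. The two stated counts therefore bound the number of steps. For the second, we use that $\alpha$ is of order $d$.

*Cost of a step.* Let $\mathsf P$ be the projection onto $\Omega$, and put $z=\mathsf P(y-h\nabla U(x))$. Propose $u$ from the truncated Gaussian proportional to
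$$\exp\Big(-\nabla U(z)\cdot u+\frac L2|u-z|^2-\frac{|u-y|^2}{2h}\Big)\mathbf 1_\Omega(u).$$
This needs no further query. Accept with probability
$$\exp\Big(-U(u)+U(z)+\nabla U(z)\cdot(u-z)-\frac L2|u-z|^2\Big)\in\big[e^{-L|u-z|^2},1\big].$$
An accepted point has law (9).

The mode $z'$ of the proposal satisfies $z'=\mathsf P(y-h\nabla U(z)+hL(z'-z))$. Hence
$$|z'-z|\le hL(|z-x|+|z'-z|)\le4hL\le2/d .$$
The proposal is $(1/h-L)$-strongly log-concave on a convex set, so integration by parts gives $\mathbb E|u-z'|^2\le d/(1/h-L)\le1/d$. Thus $L\,\mathbb E|u-z|^2\le2+8/d\le5$. By Jensen's inequality the acceptance probability is at least $e^{-5}$, and a step costs $O(1)$ expected queries. ∎

**Proof of the upper bounds on $Q$ in Theorem 3.7.** By Markov's inequality, it suffices to bound the expected number of queries at accuracy $1/8$. For $\theta\le2$, Proposition 3.6 and Theorem 3.5 give $Q\le Cd^4e^{d\Psi(\theta)/4}$.

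For $\theta\ge2$, query a $\theta^{-1/2}$-net of $B_1$ with at most $(3\sqrt\theta)^d$ points. Let $\widehat U(x)$ be the linearization of $U$ at a nearest net point. Then $|U-\widehat U|\le L/(2\theta)=d/4$. Rejection sampling from $\pi_{\widehat U}$ needs at most $e^{d/2}$ further queries in expectation. Hence $Q\le(C\theta)^{d/2}$. ∎

## C. Lower Bounds

We hide a dominant mode, as in Ge et al. (2018), Chak (2024) and He & Zhang (2025). Write $Z(U)=\int_\Omega e^{-U}$, and let $H^\rho$ be the closed $\rho$-neighborhood of a set $H$.

**Lemma C.1.** *Let $U_0\in\mathcal U_L$. Let $v$ be a random index, and let $U_v\in\mathcal U_L$ agree with $U_0$ outside a closed set $H_v$. Suppose that $p\le1/2$, that $\mathbb P(x\in H_v^\rho)\le p$ for each $x$, and that*
$$Z(U_0)\le Z(U_v)/4,\qquad\pi_{U_0/\tau}(H_v^\rho)\le p\qquad\text{for all }v\text{ and }\tau .$$
*Then $Q\ge1/(2p)-1$. Moreover, $\lambda_S(U_v)\le3p\rho^{-2}\sum_j\tau_j$ for all temperatures and swap intensities.*

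*Proof.* The hypotheses give $\pi_{U_v}(H_v)\ge3/4$. Run an $N$-query algorithm on $U_0$. Its queries and its output are $N+1$ points independent of $v$. With probability at least $1-(N+1)p$ they all avoid $H_v$, and then the run on $U_v$ is identical. So for some $v$, the output on $U_v$ lies in $H_v$ with probability at most $(N+1)p$. Accuracy $1/4$ forces $(N+1)p\ge1/2$.

For the gap, put $\zeta=\min\{1,\mathrm{dist}(\cdot,H_v)/\rho\}$ and $F=\prod_j\zeta(x_j)$. The function $F$ is symmetric, so its swap term vanishes. Since $U_v=U_0$ wherever $\zeta\ne0$,
$$\frac{\mathcal E_S(F)}{\int F^2d\Pi}=\sum_j\tau_j\frac{\int|\nabla\zeta|^2d\pi_{U_0/\tau_j}}{\int\zeta^2d\pi_{U_0/\tau_j}}\le\frac{2p}{\rho^2}\sum_j\tau_j .$$
Finally, $\Pi(F\ne0)\le1/4$, so $\mathrm{Var}_\Pi F\ge\frac34\int F^2d\Pi$ by the Cauchy–Schwarz inequality. ∎

**Model domains.** Write $x=(y,z)\in\mathbb R^k\times\mathbb R^n$ with $n=d-k$, and fix $\epsilon\le1/6$. Define
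$$\Omega=\{|z|^2+h(|y|^2)\le s_0\}$$
as follows.

- If $\kappa=1$, take $h(s)=s$ and $s_0=1$, so that $\Omega=B_1$.
- If $\kappa<1$, take $s_0=1-2\epsilon$. Let $h$ be smooth and convex, with $h(s)=\kappa s$ on $[0,\epsilon]$ and $h'=1$ on $[2\epsilon,\infty)$.

In the second case $h(s)\ge s-2\epsilon$, so $\Omega\subset B_1$. On $\Omega$, the defining function has Hessian at least $2\kappa I$ and gradient of norm at most $2$. Hence Assumption 1 holds.

For a potential $U=\frac L2(|z|^2-|y|^2)+\psi(y)$, integrating out $z$ leaves the weight $e^{w(|y|^2)-\psi(y)}$, up to a constant independent of $\psi$. Here
$$w(s)=\frac L2s+\log J(s_0-h(s)),\qquad J(u)=\int_0^ut^{n/2-1}e^{-Lt/2}dt .$$
Wherever $w$ is finite, $w'\le L/2$.

**Lemma C.2.** *If $d\ge32$, $k\le d/8$ and $L\le3d/4$, then for $0\le s\le\epsilon$,*
$$0\le\frac\kappa2\Big(\theta d-\frac n{s_0-\kappa s}\Big)-w'(s)\le24\kappa .$$

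*Proof.* Let $u=s_0-\kappa s\in[1/2,1]$. Let $\bar t$ be the mean of $t$ under the normalized integrand of $J(u)$. Integrating the derivative of $t^{n/2}e^{-Lt/2}$ over $[0,u]$ gives
$$\frac{J'(u)}{J(u)}=\frac{n-L\bar t}{2u}=\frac12\Big(\frac nu-L\Big)+\frac{L(u-\bar t)}{2u}.$$
On $(0,1]$, the integrand has logarithmic derivative at least $(n-2-L)/2\ge d/32$. Comparison with an exponential law gives $0\le u-\bar t\le32/d$, so the last term lies in $[0,24]$. Now use $w'(s)=L/2-\kappa J'(u)/J(u)$ and $(1+\kappa)L=\kappa\theta d$. ∎

**Proof of Theorem 3.3(i).** Take $k=1$ and $\psi=0$, and put $A=\kappa(1/s_0-\theta)>0$. By Lemma C.2, $w(t^2/d)-w(0)\to-At^2/2$ locally uniformly in $t$. For an odd, smooth, compactly supported $\zeta$, the test function $\zeta(\sqrt d\,y)$ has mean zero. It gives
$$\limsup_{d\to\infty}\frac{\lambda(U)}d\le\frac{\int\zeta'(t)^2e^{-At^2/2}dt}{\int\zeta(t)^2e^{-At^2/2}dt}.$$
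Letting $\zeta$ approximate the identity makes the right side tend to $A$. As $\epsilon\to0$, $A$ tends to $\kappa(1-\theta)$. Theorem 3.2 supplies the matching lower bound. ∎

**Proof of Theorem 3.3(ii).** Decreasing $L$ shrinks $\mathcal U_L$, so we may assume $\theta=1+\delta$. Then $L\le3d/4$. Set
$$\epsilon=\frac\delta{12},\qquad A=\frac{\kappa\delta d}4,\qquad r^2=\frac\epsilon{25},\qquad k=\lfloor Ar^2\rfloor=\Big\lfloor\frac{\kappa\delta^2d}{1200}\Big\rfloor .$$
By hypothesis we may assume $k\ge1000$, which also ensures $\delta d\ge288$. For $s\le\epsilon$ we have $1/(s_0-\kappa s)\le1+\delta/3$. Lemma C.2 therefore gives
$$w'\ge\kappa(\delta d/3-24)\ge A\quad\text{on }[0,25r^2].\tag{10}$$
Since also $w'\le L/2$, we have $Lr^2\ge2k$.

*The potentials.* We attach a hidden spike to a ball, a device from lower bounds for computing diameters (Brieden et al., 2001). For $v$ uniform on the unit sphere of $\mathbb R^k$, let
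$$K_0=\{|y|\le r\},\qquad K_v=\mathrm{conv}\big(K_0\cup\{|y-4rv|\le r/2\}\big).$$
Let $\psi_0=L\,\mathrm{dist}(\cdot,K_0)^2$ and $\psi_v=L\,\mathrm{dist}(\cdot,K_v)^2$. These functions are convex with $2L$-Lipschitz gradient. The corresponding potentials $U_0$ and $U_v$ thus have $L$-Lipschitz gradient. We smooth them below.

If a unit vector $e$ satisfies $e\cdot v\le1/8$, the support function of $K_v$ at $e$ equals $r$. Hence $\psi_v=\psi_0$ outside
$$G_v=\{y:\ |y|>r,\ y\cdot v>|y|/8\}.$$

*The spike carries the mass.* Let $V_k$ be the volume of the unit ball in $\mathbb R^k$. We omit the common constant from the integration over $z$. On the ball $\{|y-4rv|\le r/2\}$ we have $\psi_v=0$ and $12r^2\le|y|^2\le25r^2$. By (10),
$$Z(U_v)\ge V_k(r/2)^ke^{w(12r^2)}.$$
For $U_0$, the radial integrand is $t^{k-1}\exp(w(t^2)-L(t-r)_+^2)$. For $t\ge3r$ in its support, its logarithmic derivative is at most
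$$\frac k{3r}+Lt-2L(t-r)\le\frac k{3r}-Lr\le-\frac kr .$$
Together with the monotonicity of $w$ on $[0,9r^2]$, this gives $Z(U_0)\le2V_k(3r)^ke^{w(9r^2)}$. Consequently
$$Z(U_0)/Z(U_v)\le2\cdot6^ke^{-3Ar^2}\le2e^{-k}.$$

*Smoothing.* Put $\rho=r/100$. Convolve $\psi_0$ and $\psi_v$ with one radial mollifier, of radius less than $\rho$, that changes them by at most $1$ on the unit ball. The potentials now belong to $\mathcal U_L$, and $Z(U_0)/Z(U_v)\le2e^{2-k}\le1/4$. They agree outside $H_v=\{(y,z):\mathrm{dist}(y,G_v)\le\rho\}$.

Since $(1/8-1/50)/(1+1/50)>1/10$, the set $H_v^\rho$ lies in the cone $\{y\cdot v>|y|/10\}$. This cone occupies a fraction at most $e^{-k/200}$ of the sphere in $\mathbb R^k$. Both $\Omega$ and $U_0$ are invariant under rotations of $y$. Lemma C.1 therefore applies with
$$p=e^{-k/200},\qquad\rho^{-2}\le C/\delta.\tag{11}$$
This proves $Q\ge\exp(c\kappa\delta^2d)$. ∎

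**Proof of the lower bounds in Theorem 3.7.** Let $\theta_0$ be a large universal constant.

If $1<\theta\le\theta_0$, then $\delta^2$ is comparable to $\Psi(\theta)$, and the preceding construction lives on $B_1$. Lemma C.1 and (11) give all the claims in (ii). The factors $\rho^{-2}\le Cd$ and $\tau_1+\tau_2\le1+2\theta_0$ are absorbed, because $d\Psi(\theta)\ge C\log d$.

If $\theta\ge\theta_0$, we use a small well at a random location, as in He & Zhang (2025). Fix a smooth radial function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $B_{1/2}$ and vanishes outside $B_1$. It can be chosen with $\|\nabla^2\chi\|_{\rm op}\le C_0$ for a universal $C_0$. Let $v$ be uniform on $B_{1/2}$, and put
$$\rho^2=\frac{2C_0\log\theta}\theta,\qquad U_0=0,\qquad U_v(x)=-d\log\theta\cdot\chi\Big(\frac{x-v}\rho\Big).$$
Then $U_v\in\mathcal U_L$. For $\theta_0$ large we have $\rho\le1/8$ and $Z(U_v)/Z(U_0)\ge(\rho\theta/2)^d\ge4$. Lemma C.1 applies with $H_v=\{|x-v|\le\rho\}$ and $p=(4\rho)^d$. Since $\rho^{-2}(\tau_1+\tau_2)\le C\theta^2$, it yields
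$$\min\{Q,T\}\ge c\,\theta^{-2}\Big(\frac{\theta}{32C_0\log\theta}\Big)^{d/2},$$
together with the corresponding bound on $\lambda_S(U_v)$ for arbitrary temperatures. For $d\ge32$ and $\theta_0$ large, the right side is at least $\theta^{d/4}$, which completes (ii). Combined with the upper bounds $T\le(C\theta)^{(d+1)/2}$ and $Q\le(C\theta)^{d/2}$, it also gives (iii). ∎
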